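# Learning from Biased Data Sources without Group Labels: Minimax Rates and the Number of Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Correcting a biased sample usually requires the group identity of each respondent. Identities such as a diagnosis or a political affiliation can be expensive to obtain, or impossible to record. What remains is a collection of anonymous responses, together with the known group composition of the source that supplied each one.

We determine what such data are worth in the budgeted model of Harding, Singh and Kandasamy (2026). With $K$ groups, $M$ sources and Gaussian responses, the minimax squared error for the group means under a budget $B$ is of order $B^{-1/r}$ for almost every collection of compositions. The same holds for the population mean of almost every target. The integer $r$ is the number of moments needed to identify the means, and
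$$2\lfloor (K-1)/M\rfloor+1\le r\le\lfloor 2(K-1)/M\rfloor+1 .$$
Thus the number of distinct sources governs the exponent, and maximizing the effective sample size can be polynomially suboptimal. If labels can be bought at a surcharge $\kappa$, the rate is $\min\{(1+\kappa)/B,\,B^{-1/r}\}$. The results extend to an unknown noise law when one source consists of a single group.

## 1 Introduction

The value of a data source depends on what is recorded about its members. Harding, Singh and Kandasamy (2026), henceforth HSK, study a planner who buys records $(Z,Y)$, a group label and a response, from sources with known compositions and prices. The optimal policy maximizes an effective sample size and then post-stratifies. Both steps rely on observing $Z$.

**Anonymous data collection.** Without $Z$, each source provides a mixture with known weights, and all these mixtures share their components. If $K$ sources have linearly independent compositions, the planner can unmix by inverting a matrix. However, groups must be fine for responses to be comparable across sources, so they can easily outnumber the sources.

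**Example.** We wish to estimate the mean level of a biomarker in a population with seven disease stages. Each clinic publishes its case mix and sells measurements, but does not disclose any patient's stage. One clinic treats all stages and is far cheaper than the rest. With labels, the whole budget should go to it. Without labels, our results give the following minimax rates for Gaussian responses and typical case mixes.

| Clinics used | 1 | 2 | 3 | 4 | 5 or 6 | 7 |
|---|---|---|---|---|---|---|
| Squared error | $B^{-1/13}$ | $B^{-1/7}$ | $B^{-1/5}$ | $B^{-1/4}$ or $B^{-1/3}$ | $B^{-1/3}$ | $B^{-1}$ |

In this example, *(i)* estimation is possible with fewer sources than groups, and *(ii)* a source that is not worth its price with labels can improve the rate without them. This leads to our question:

> *What can be learned from biased sources when group identities are withheld, and from how many sources should the planner buy?*

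### 1.1 Model

**Environment.** Source $m\in[M]$ draws group $z\in[K]$ with known probability $P_{mz}$. We write $p_z\in\mathbb R^M$ for column $z$ of $P$. The response is $Y=\mu_Z+\xi$, where $\mu\in[-R,R]^K$ is unknown and $\xi\sim N(0,\sigma^2)$ is independent of $Z$. Both $R$ and $\sigma$ are known.

This is the subclass on which HSK prove their lower bound, so with labels it is as hard, to first order, as their full bounded-variance class. Without labels, some restriction on that class is necessary (App. A). Our upper bound holds for any known centered noise law with variance at most $\sigma^2$, and §4 treats an unknown law.

**Data collection under a budget.** An anonymous record $Y$ from source $m$ costs $c_m>0$. A labeled record $(Z,Y)$ costs $c_m+\kappa$, where $\kappa\in[0,\infty]$. The source of a record is always observed, and records are independent. A plan fixes the number of records of each kind from each source, at total cost at most $B$. HSK study $\kappa=0$, while $\kappa=\infty$ forbids labels.

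**Risk.** Let $\mathcal R_{\rm GM}(B,\kappa)$ be the infimum, over plans and estimators, of $\sup_\mu\mathbb E\|\hat\mu-\mu\|_2^2$. Define $\mathcal R_{\rm PM}(B,\kappa)$ likewise for the population mean $q^\top\mu$, where $q$ is a known target distribution. Throughout, $B\ge1$. Constants $c,C>0$ may depend on $P,R,\sigma$ and the $c_m$, but not on $B$ or $\kappa$.

### 1.2 Summary of our contributions and techniques

**The moment order.** Powers of vectors are taken entrywise. A *collision of order $d$* for a real matrix $P$ is a pair of real vectors $x\ne y$ such that
$$P(x^j-y^j)=0\qquad\text{for } j=1,\dots,d .$$
The *moment order* $r(P)$ is the least $d\geq 1$ for which there is no such pair. We also set
$$\psi_r(B,\kappa)=\min\{(1+\kappa)/B,\;B^{-1/r}\}.$$

**Main result (informal).** *For almost every $P$,*
$$\mathcal R_{\rm GM}(B,\kappa)\asymp\psi_{r(P)}(B,\kappa),\qquad 2\Big\lfloor \frac{K-1}{M}\Big\rfloor+1\le r(P)\le\Big\lfloor \frac{2(K-1)}{M}\Big\rfloor+1. \tag{1}$$
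*The same rate holds for $\mathcal R_{\rm PM}$, for every target outside a hyperplane.*

The bounds on $r(P)$ coincide when the fractional part of $(K-1)/M$ is below $1/2$. Otherwise they differ by one. No formula in $K$ and $M$ alone can remove this ambiguity in general: for $(K,M)=(4,2)$, both values occur with positive measure (App. F).

**Lower bound (§2).** Reflecting the means preserves all even moments in every source. The Borsuk–Ulam theorem supplies means whose first few odd moments vanish in every source. This gives a collision for all compositions.

**Upper bound (§3).** The main technical result is that, for almost every $P$, identification by $r$ moments implies stability with Hölder exponent $1/r$. Dimension counting alone does not give this. The moment equations can be linearly dependent, as they are at reflected pairs, and the means can merge at many different scales.

**Unknown noise (§4).** With one additional source that consists of a single group, the same rate is attainable without knowing the noise law.

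### 1.3 Related work

**Known mixing proportions.** Ecological regression (Goodman, 1953), mixtures with varying concentrations (Maiboroda and Sugakova, 2012) and learning from label proportions (Quadrianto et al., 2009) recover group quantities by inverting a composition matrix of full column rank. This is the case $r(P)=1$.

**Rates for a single mixture.** With unknown weights, the minimax Wasserstein error for a $K$-component location mixture is $n^{-1/(4K-2)}$ (Heinrich and Kahn, 2018; Wu and Yang, 2020). With equal weights it is $n^{-1/(2K)}$, up to permutation of the means (Hundrieser et al., 2025). For $M=1$, (1) shows that typical known weights give the same exponent as unknown weights. We know of no earlier minimax rate for $1<M<K$. Our use of a moment comparison inequality follows Wu and Yang, and the Hermite calculation in App. B is taken from their work.

**Algebraic and topological tools.** Melánová, Sturmfels and Winter (2021) study recovery from power sums. Lindberg, Améndola and Rodriguez (2021) study mixture moment systems at generic parameters, including known weights. A minimax bound requires control at all parameters. Counting dimensions over pairs of signals is familiar from phase retrieval (Balan, Casazza and Edidin, 2006), and annihilating moments by an antipodal argument from Hobby and Rice (1965). Our limits of polynomial spaces are in the spirit of limit linear series (Eisenbud and Harris, 1986), though we use no result from that theory.

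## 2 Lower Bounds

The lower bound needs no assumption on the compositions.

**Theorem 1.** *If $P$ has a collision $(x,y)$ of order $r-1\ge0$, then*
$$\mathcal R_{\rm GM}(B,\kappa)\ge c\,\psi_r(B,\kappa),\qquad \mathcal R_{\rm PM}(B,\kappa)\ge c\,\big(q^\top(x-y)\big)^2\,\psi_r(B,\kappa),$$
*where $c$ may depend on the collision. Every real $M\times K$ matrix has a collision of order $2\lfloor (K-1)/M\rfloor$.*

*Proof sketch.* Compare means proportional to $\delta x$ and $\delta y$. A labeled record carries information $O(\delta^2)$ about which is true, and an anonymous record carries $O(\delta^{2r})$. When $\delta^2$ is a small multiple of $\psi_r$, no affordable plan distinguishes them. The full proof is in App. B.

If $q$ lies outside the row space of $P$, there is $v\in\ker P$ with $q^\top v\ne0$, and $(v,-v)$ is a collision of order two. Without labels, the risk for a population mean is therefore either $O(B^{-1})$ (App. A) or $\Omega(B^{-1/3})$.

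## 3 Method

### 3.1 Estimator design

Let $\chi$ be the characteristic function of the noise, and put $\Phi_m(u;t)=\sum_zP_{mz}e^{itu_z}$. Let $\hat\varphi_m$ be the empirical characteristic function of the anonymous records from source $m$, or zero if there are none. We use the minimum distance estimator
$$\hat\mu\in\operatorname*{argmin}_{u\in[-R,R]^K}\ \sum_{m=1}^M\int_0^{1/\sigma}\big|\hat\varphi_m(t)-\chi(t)\Phi_m(u;t)\big|^2\,dt. \tag{2}$$
It does not require knowledge of $r(P)$. Its analysis rests on the following theorem.

**Theorem 2 (Moment comparison).** *For every $P\in\mathbb R^{M\times K}$ outside the zero set of some nonzero polynomial, $r=r(P)$ satisfies:*

*(a) $r\le\lfloor2(K-1)/M\rfloor+1$.*

*(b) For each $R>0$ there is $c>0$ such that*
$$\max_{1\le j\le r}\|P(x^j-y^j)\|_\infty\ge c\,\|x-y\|_\infty^{\,r}\qquad\text{for all }x,y\in[-R,R]^K .$$

We call a matrix *typical* if it satisfies (a) and (b). Both properties are unchanged by rescaling rows. By Fubini's theorem, almost every matrix of source compositions is typical.

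*Proof sketch.* Suppose the entries of $P$ are algebraically independent. We first show that the moment equations have a surjective Jacobian at every collision. Translation and dilation lie in its kernel, which gives (a).

If (b) fails along a sequence, we magnify each interval between $x_z$ and $y_z$ to unit length and take a limit of the equations. Any degeneracy of the limiting system can be localized to one cluster of comparable intervals, where the first step rules it out. The implicit function theorem then produces collisions of order $r$ for matrices arbitrarily close to $P$, which is impossible. The full proof is in App. C.

### 3.2 Sampling plan design

Spend $B/M$ at each source. If $(1+\kappa)/B\le B^{-1/r(P)}$, buy labeled records and average within groups. Otherwise, buy anonymous records and use (2). Estimate the population mean by $q^\top\hat\mu$.

**Theorem 3.** *For typical $P$, this policy has risk at most $C\psi_{r(P)}(B,\kappa)$ for the group means and for every population mean.*

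The proof is in App. D. A collision of order $r(P)-1$ exists by definition, so Theorems 1–3 establish (1). In particular, labels improve the rate exactly when $1+\kappa=o(B^{1-1/r(P)})$. We also obtain an exact count of the sources needed for a given rate.

**Corollary 4.** *Let $\kappa=\infty$ and let $s\ge1$ be an integer. With $\lceil K/s\rceil$ typical sources, the group means can be estimated with risk $O(B^{-1/(2s)})$. With fewer sources, whatever their compositions and prices, the minimax risk is $\Omega(B^{-1/(2s+1)})$.*

*Proof.* If $Ms\ge K$, Theorem 2(a) gives $r(P)\le2s$. If $Ms<K$, Theorem 1 gives a collision of order $2s$. ∎

For comparison, the plan $n$ of HSK minimizes $\sum_zq_z^2/(P^\top n)_z$. Suppose source 1 contains every group and is so cheap that $\lfloor c_m/c_1\rfloor P_{1z}>P_{mz}$ for all $z$ and all $m\neq1$. Exchanging a record from source $m$ for $\lfloor c_m/c_1\rfloor$ records from source 1 increases every expected group count. Their plan therefore uses source 1 alone. Without labels, its worst-case risk is $\Omega(B^{-1/(2K-1)})$ for every estimator and almost every target.

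## 4 Unknown noise distributions

Now add a group $0$, and a source $0$ that contains only this group. Sources $1,\dots,M$ may contain any share of group $0$. Let $P$ be the $M\times K$ matrix of their shares of the other groups. We keep $Y=\mu_Z+\xi$, but the common law of $\xi$ is unknown, subject to $\mathbb E\xi=0$ and $\mathbb E\xi^2\le\sigma^2$. The risks now include a supremum over this law.

**Theorem 5.** *For typical $P$, we have $\mathcal R_{\rm GM}(B,\kappa)\asymp\psi_{r(P)}(B,\kappa)$ in this model. The same holds for $\mathcal R_{\rm PM}$, for every target outside a hyperplane.*

Although the exponent is determined by $r(P)$ moments of the mixing distributions, the responses need only two moments. The proof is in App. E.

## 5 Conclusion

With group labels, the choice of sources affects the constant in a $1/B$ risk. Without labels it affects the exponent, which is about $M/(2K)$ when sources are few.

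Our constants are not sharp, and we have not quantified their dependence on $P$. Other open questions are to compute a rate-optimal estimator efficiently for large $K$, and to find the exponent for unknown noise when no source consists of a single group.

## Appendix A: Impossibility Result

This standard observation explains why we restrict the conditional laws.

**Proposition 6.** *Let $\kappa=\infty$, and allow all conditional laws with means in $[-R,R]$ and variances at most $\sigma^2$. If $q$ lies in the row space of $P$, the minimax risk for the population mean is $O(1/B)$. Otherwise it is bounded away from zero.*

*Proof.* If $q=P^\top\alpha$, split the budget equally and combine the sample means of the sources with weights $\alpha_m$.

Otherwise, choose $v\in\ker P$ with $q^\top v\ne0$ and $\|v\|_\infty\le\min\{R,\sigma\}$. Let $Y\in\{\pm\sigma\}$ have conditional mean vector $v$ or $-v$. In both cases every source yields uniform signs, yet the population means differ. ∎

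## Appendix B: Proof of Theorem 1

**Existence of a collision.** Let $s=\lfloor(K-1)/M\rfloor$. If $s=0$, any distinct pair works. Otherwise,
$$v\mapsto(Pv,Pv^3,\dots,Pv^{2s-1})$$
is a continuous odd map from $S^{K-1}$ to $\mathbb R^{Ms}$, and $Ms\le K-1$. By the Borsuk–Ulam theorem it has a zero $v$. Then $(v,-v)$ is a collision of order $2s$.

**Risk bound.** Scale the given collision into $[-1,1]^K$. Consider the mean vectors $\sigma\delta x$ and $\sigma\delta y$, where $\delta\le\min\{1,R/\sigma\}$, and divide all responses by $\sigma$. A labeled record contributes at most $2\delta^2$ to the KL divergence.

For an anonymous record from a fixed source, translate the responses by $-\delta\,\mathbb Ey_Z$. The two laws become those of $U+N(0,1)$ and $V+N(0,1)$. Here $|U|,|V|\le2\delta$, $\mathbb EV=0$, and the first $r-1$ moments of $U$ and $V$ agree.

Let $\phi$ be the standard normal density. Let $H_j$ be the Hermite polynomials, which are orthogonal under $\phi$ with squared norms $j!$. The first density is $\phi\sum_j\mathbb E[U^j]H_j/j!$, and similarly for the second. By Jensen's inequality, the second density $\phi(t)\,\mathbb Ee^{tV-V^2/2}$ is at least $e^{-2}\phi(t)$. Hence the $\chi^2$-divergence, and so the KL divergence, is at most
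$$e^2\sum_{j\ge r}\frac{(\mathbb EU^j-\mathbb EV^j)^2}{j!}\le4e^2\sum_{j\ge r}\frac{(2\delta)^{2j}}{j!}\le4e^6\delta^{2r}.$$

Every feasible plan thus has total divergence at most $CB\big(\delta^{2r}+\delta^2/(1+\kappa)\big)$. This is at most $1/2$ when $\delta^2=\varepsilon\psi_r(B,\kappa)$ for a small constant $\varepsilon$. Le Cam's two-point inequality gives both bounds. ∎

## Appendix C: Proof of Theorem 2

Call a matrix *generic* if its entries are algebraically independent over $\mathbb Q$. Its column submatrices are then generic too.

By the Tarski–Seidenberg theorem, the set of typical matrices is described by the signs of finitely many nonzero rational polynomials. Wherever none of these vanishes, their signs agree with those at a nearby generic matrix. It therefore suffices to prove (a) and (b) for generic $P$.

Let $\Pi_d$ be the $d$-dimensional space of real polynomials of degree at most $d$, modulo constants. A pair $a\neq b$ is a collision of order $d$ exactly when
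$$\sum_zp_z\big(f(a_z)-f(b_z)\big)=0\qquad\text{for all }f\in\Pi_d. \tag{3}$$
This condition is invariant under an affine change of variable. A collision is *full* if $a_z\ne b_z$ for every $z$. Deleting the other coordinates turns any collision into a full collision of a submatrix. We write $\operatorname{td}$ for transcendence degree over $\mathbb Q$.

### C.1 Every collision is regular

**Lemma 7.** *Let $(a,b)$ be a full collision of order $d\ge 1$ for a generic $P\in\mathbb R^{M\times n}$. If $f_1,\dots,f_M\in\Pi_d$ satisfy*
$$\sum_mP_{mz}f_m'(a_z)=\sum_mP_{mz}f_m'(b_z)=0\qquad\text{for all }z, \tag{4}$$
*then $f_1=\dots=f_M=0$.*

*Proof.* Suppose first that $M=1$. The signed measure $\sum_zP_{1z}(\delta_{a_z}-\delta_{b_z})$ is nonzero, because its mass at $a_1$ is a nontrivial integer combination of entries of $P$. It annihilates all polynomials of degree at most $d$, so it has at least $d+2$ atoms. By (4), $f_1'$ vanishes at all of them. Hence $f_1=0$.

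Now let $M\ge2$. Define functionals $\ell_z(f)=f(a_z)-f(b_z)$ on $\Pi_d$, and let $W=\bigcap_z\ker\ell_z$.

*Step 1: every solution of (4) lies in $W^M$.* Fix $m,z$. Partial differentiation in $P_{mz}$ is a derivation of $\mathbb Q(P)$. In characteristic zero, it extends to a derivation $\partial$ of $\mathbb Q(P,a,b)$.

Apply $\partial$ to each identity $\sum_iP_{li}(a_i^j-b_i^j)=0$. Multiply by the coefficient of $u^j$ in $f_l$, and sum over $l$ and $j$. This gives
$$\ell_z(f_m)+\sum_i\sum_lP_{li}\big(f_l'(a_i)\,\partial a_i-f_l'(b_i)\,\partial b_i\big)=0 .$$
The double sum vanishes by (4), so $\ell_z(f_m)=0$.

We may therefore assume $W\neq0$. Let $w=\dim W$ and $k=d-w$. Let $E$ be the set of degrees of nonzero elements of $W$, so that $|E|=w$. Since the collision is full, $1\notin E$.

*Step 2: $\gcd E\ge2$.* This step does not use (4). Change variables so that $(a_1,b_1)=(1,0)$. Choose a set $S\ni1$ of size $k$ such that $(\ell_z)_{z\in S}$ is a basis for the span of all the $\ell_z$. Expanding (3) in this basis shows that
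$$\text{all entries of }P\text{ lie in }\mathbb Q\big(a,b,(p_z)_{z\notin S}\big). \tag{5}$$
In particular, $\operatorname{td}(a,b)\ge Mk$. Also, $W$ has a basis with coefficients in the field $\mathbb F=\mathbb Q(a_z,b_z:z\in S)$, and $\operatorname{td}\mathbb F\le2k-2$.

Each $(a_z,b_z)$ is a common zero of the divided differences
$$\frac{f(u)-f(v)}{u-v},\qquad f\in W .$$
If these had no nonconstant common factor, they would have finitely many common zeros in $\mathbb C^2$, all algebraic over $\mathbb F$. Then $Mk\le2k-2$, which is false.

So they have a nonconstant greatest common divisor $D$, which we may take to be real. The top homogeneous part of $D$ divides $(u^i-v^i)/(u-v)$ for every $i\in E$. Comparing roots of unity, it divides $(u^\gamma-v^\gamma)/(u-v)$, where $\gamma=\gcd E$. Hence $\gamma\ge2$.

*Step 3: the case $\gamma=2$.* Here $D$ is a multiple of $u+v-2\zeta$ for some real $\zeta$. Translate so that $\zeta=0$. Then every element of $W$ is even.

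Suppose $a_z^2\ne b_z^2$ for some $z$. Applying (3) to even polynomials shows that $(a^2,b^2)$, restricted to all such $z$, is a full collision of order $\lfloor d/2\rfloor$ for a submatrix. Its set of degrees contains $E/2$, whose gcd is one. This contradicts Step 2. Thus $b=-a$, and no $a_z$ is zero.

Now let $(f_m)$ solve (4). By Step 1 each $f_m$ is even, so there are odd polynomials $h_m\in\Pi_d$ with $h_m'(u)=f_m'(u)/u$. Since $a_z,b_z\ne0$, the tuple $(h_m)$ also solves (4). By Step 1 each $h_m$ is even as well. Hence $h_m=0$, and so $f_m=0$.

*Step 4: the case $\gamma\ge3$.* Keep the normalization of Step 2, and let $e=\min E$. Since $d\ge e+3(w-1)$,
$$k\ge2w+e-3. \tag{6}$$
Suppose $(f_m)$ is a nonzero solution of (4). Scale it so that one of its coordinates in an $\mathbb F$-basis of $W^M$ equals one. Let $g\in W$ be monic of degree $e$, with $g(0)=0$. Since $g(b_z)=g(a_z)$, each $b_z$ is algebraic over the field generated by $a_z$ and the coefficients of $g$.

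We adjoin quantities to $\mathbb Q$ in the following order, and bound each increase in transcendence degree.

1. The coefficients of $g$ add at most $e-2$, because $g(1)=0$.
2. The pairs $(a_z,b_z)$ for $z\in S$ add at most $k-1$.
3. The coefficients of $(f_m)$ add at most $Mw-1$.
4. For each $z\notin S$, the triple $(a_z,b_z,p_z)$ adds at most $M$. Indeed, if every $f_m'(a_z)$ vanishes, then $a_z$ and $b_z$ are algebraic over the current field. Otherwise they add at most one, and (4) is a nontrivial linear equation for $p_z$.

By (5), the final field contains all entries of $P$. Therefore
$$Mn\le(e-2)+(k-1)+(Mw-1)+M(n-k),$$
that is, $M(k-w)\le k+e-4$. Since $M\ge2$ and $k\ge w$, we get $k\le2w+e-4$. This contradicts (6). ∎

**Proof of (a).** Take a full collision of order $d\geq1$ on $n\le K$ columns, and write $g_z=\sum_mP_{mz}f_m$. By Lemma 7, the linear map
$$(f_m)_m\mapsto\big(g_z'(a_z),g_z'(b_z)\big)_z$$
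from $\Pi_d^M$ to $\mathbb R^{2n}$ is injective. Apply row $m$ of (3) to $f_m'(u)$ and to $uf_m'(u)$, and sum over $m$. This shows that the image satisfies
$$\sum_z\big(g_z'(a_z)-g_z'(b_z)\big)=0,\qquad\sum_z\big(a_zg_z'(a_z)-b_zg_z'(b_z)\big)=0 .$$
These two linear constraints are independent because $a_1\ne b_1$. Thus $Md\le2K-2$. ∎

### C.2 From identification to stability

**Proof of (b).** By scaling, take $R=1$. Let $P$ be generic with no collision of order $r$. Suppose there are $x^\nu\ne y^\nu$ in $[-1,1]^K$, for $\nu=1,2,\dots$, such that
$$\max_{j\le r}\big\|P\big((x^\nu)^j-(y^\nu)^j\big)\big\|_\infty=o(\delta_\nu^r),\qquad\delta_\nu=\|x^\nu-y^\nu\|_\infty. \tag{7}$$
We pass to subsequences freely. After deleting columns, we may assume $x_z^\nu\ne y_z^\nu$ for all $z$ and $\nu$. The remaining matrix is generic and still has no collision of order $r$.

*Step 1: the limiting equations.* Put $\tau_z^\nu(u)=y_z^\nu+(x_z^\nu-y_z^\nu)u$, and define the injective linear map
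$$T_\nu:\Pi_r\to\Pi_r^K,\qquad T_\nu f=(f\circ\tau_z^\nu)_z .$$
Choose an orthonormal basis $F^{\nu,1},\dots,F^{\nu,r}$ of its image, using the Euclidean inner product on coefficients. We may assume that these converge to orthonormal $F^1,\dots,F^r$. Their span $V$ is exactly the set of limits of convergent sequences $T_\nu f^\nu$.

Suppose $T_\nu f^\nu\to F$. Inverting $\tau_z^\nu$ at a coordinate with $|x_z^\nu-y_z^\nu|=\delta_\nu$ shows that $f^\nu$ has coefficients $O(\delta_\nu^{-r})$. Hence (7) gives
$$\sum_zp_z\big(F_z(1)-F_z(0)\big)=0\qquad\text{for all }F\in V. \tag{8}$$

*Step 2: localization to a cluster.* Fix an index $z_0$. For this step, change variables for each $\nu$ so that $\tau_{z_0}^\nu$ is the identity. This leaves the image of $T_\nu$ unchanged. Write $\tau_z^\nu(u)=\beta_z^\nu+\eta_z^\nu u$. Along a subsequence, each $z$ is of one of three types.

- **(i)** $\tau_z^\nu(u)\to b_z+(a_z-b_z)u$ for some $a_z\ne b_z$.
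- **(ii)** $\beta_z^\nu$ converges and $\eta_z^\nu\to0$.
- **(iii)** The vector $(\beta_z^\nu,\eta_z^\nu)$ tends to infinity and its direction converges. Then $|\tau_z^\nu(u)|\to\infty$ for all but at most one real $u$.

Let $J\ni z_0$ be the set of indices of type (i). For $F\in V$ and $z\in J$, we have, modulo constants,
$$F_z(u)=F_{z_0}\big(b_z+(a_z-b_z)u\big). \tag{9}$$

We claim that if some $F\in V$ has $\deg F_{z_0}=d\ge1$, then
$$\sum_{z\in J}p_z\big(g(a_z)-g(b_z)\big)=0\qquad\text{for all }g\in\Pi_{d-1}. \tag{10}$$

To see this, take $f^\nu$ with $T_\nu f^\nu\to F$, so that $f^\nu\to F_{z_0}$. By Hurwitz's theorem, exactly $d-1$ complex roots of $(f^\nu)'$ stay bounded, and they converge to the roots of $F_{z_0}'$. Let $A_\nu$ be the real monic polynomial with these roots, and write $(f^\nu)'=A_\nu D_\nu$. Division by a monic polynomial of fixed degree is continuous, so $D_\nu$ converges coefficientwise to a constant $\lambda\ne0$.

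Given $g\in\Pi_{d-1}$, define $g^\nu\in\Pi_r$ by $(g^\nu)'=g'D_\nu/\lambda$. Then $g^\nu\to g$. For $z$ of type (i), $g^\nu\circ\tau_z^\nu$ converges to $g(b_z+(a_z-b_z)u)$. For type (ii), it converges to zero modulo constants. For type (iii),
$$(g^\nu\circ\tau_z^\nu)'(u)=(f^\nu\circ\tau_z^\nu)'(u)\cdot\frac{g'(\tau_z^\nu(u))}{\lambda A_\nu(\tau_z^\nu(u))}\longrightarrow0$$
for all but at most one $u$. Indeed, the first factor converges, while $A_\nu$ is monic with bounded coefficients and has larger degree than $g'$. As the degrees are bounded, this pointwise convergence implies convergence of the coefficients.

Thus $T_\nu g^\nu$ converges to an element of $V$ that vanishes outside $J$. Applying (8) to it gives (10).

*Step 3: the limiting equations are regular.* For $Q\in\mathbb R^{M\times K}$ and $u,v\in\mathbb R^K$, define
$$\Psi(Q,u,v)=\Big(\sum_zQ_{mz}\big(F_z^i(u_z)-F_z^i(v_z)\big)\Big)_{m\le M,\ i\le r}.$$
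By (8), $\Psi(P,\mathbf 1,\mathbf 0)=0$. We claim that the differential of $\Psi$ at this point is surjective.

If not, a nonzero array $(\alpha_{mi})$ annihilates its image. The elements $G^m=\sum_i\alpha_{mi}F^i$ of $V$ are not all zero. The derivatives in $Q$, $u$ and $v$ give, for all $m$ and $z$,
$$G_z^m(1)=G_z^m(0),\qquad\sum_lP_{lz}(G_z^l)'(1)=\sum_lP_{lz}(G_z^l)'(0)=0. \tag{11}$$
Choose $z_0$ such that the polynomials $f_m=G_{z_0}^m$ are not all zero, and let $d$ be their largest degree. Apply Step 2 at $z_0$.

By (10), the pair $(a,b)$ satisfies (3) on $J$ for all polynomials in $\Pi_{d-1}$. By (9) and the first part of (11), $f_m(a_z)=f_m(b_z)$ for all $m$ and all $z\in J$. Some $f_m$ has degree $d$, so (3) holds on all of $\Pi_d$.

Hence $(a,b)$ is a full collision of order $d$ for the columns in $J$. By (9) and the second part of (11), the nonzero tuple $(f_m)$ solves (4) on $J$. This contradicts Lemma 7.

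*Step 4: conclusion.* Define $\Psi_\nu$ as $\Psi$, with $F^{\nu,i}$ in place of $F^i$. Apply the implicit function theorem, treating the coefficients of these polynomials as parameters. For large $\nu$, it gives zeros $(Q_\nu,u^\nu,v^\nu)$ of $\Psi_\nu$ that converge to $(P,\mathbf 1,\mathbf 0)$.

The $F^{\nu,i}$ span the image of $T_\nu$. So the distinct vectors $(\tau_z^\nu(u_z^\nu))_z$ and $(\tau_z^\nu(v_z^\nu))_z$ form a collision of order $r$ for $Q_\nu$.

By Tarski–Seidenberg, whether a matrix has a collision of order $r$ is determined by the signs of finitely many nonzero rational polynomials in its entries. None of these vanishes at the generic matrix $P$. For large $\nu$, their signs at $Q_\nu$ and $P$ agree. Thus $P$ has a collision of order $r$, a contradiction. ∎

## Appendix D: Proof of Theorem 3

Since $\|q\|_2\le1$, it suffices to treat the group means.

**Labeled records.** Buy $n_m=\lfloor B/(M(c_m+\kappa))\rfloor$ records from source $m$. A typical matrix has no zero column, so for each $z$ we can choose $m$ with $P_{mz}>0$. The number $N$ of records from group $z$ stochastically dominates $\mathrm{Bin}(n_m,P_{mz})$. Their average, taken to be zero if $N=0$, has risk at most
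$$\mathbb E\,\frac{2\sigma^2+R^2}{N+1}\le\frac{2\sigma^2+R^2}{(n_m+1)P_{mz}}\le\frac{C(1+\kappa)}{B}.$$

**Anonymous records.** Buy $n_m=\lfloor B/(Mc_m)\rfloor$ records from source $m$, whose characteristic function is $\varphi_m=\chi\,\Phi_m(\mu;\cdot)$. Let $\|\cdot\|$ be the $L^2[0,1/\sigma]$ norm, for scalar or vector functions. We have $\mathbb E\|\hat\varphi-\varphi\|^2\le C/B$. On this interval, $|\chi(t)|\ge1-\sigma^2t^2/2\ge1/2$. So (2) and the triangle inequality give
$$\|\Phi(\hat\mu;\cdot)-\Phi(\mu;\cdot)\|\le4\|\hat\varphi-\varphi\|. \tag{12}$$

The function $G_m=\Phi_m(\hat\mu;\cdot)-\Phi_m(\mu;\cdot)$ solves the differential equation
$$\prod_z\Big(\frac d{dt}-i\hat\mu_z\Big)\Big(\frac d{dt}-i\mu_z\Big)G=0 .$$
The norm of a solution is continuous in $(\hat\mu,\mu)$ and in the initial data $(G^{(j)}(0))_{j<2K}$. It is positive when the initial data are nonzero. By compactness of $[-R,R]^{2K}$ and of the unit sphere of initial data,
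$$\max_{j<2K}|G_m^{(j)}(0)|\le C\|G_m\| .$$

Now $G_m^{(j)}(0)=i^j\big(P(\hat\mu^j-\mu^j)\big)_m$, and $r\le2K-1$. Theorem 2(b) and (12) therefore give $\mathbb E\|\hat\mu-\mu\|_2^{2r}\le C/B$. By Jensen's inequality, $\mathbb E\|\hat\mu-\mu\|_2^2\le CB^{-1/r}$. ∎

## Appendix E: Proof of Theorem 5

Setting $x_0=y_0=0$ extends a collision of $P$ to a collision of the full composition matrix. Theorem 1, applied with Gaussian noise, gives the lower bounds. The labeled estimator of App. D does not use the noise law, so it remains to treat anonymous records.

Split the budget equally among the $M+1$ sources. Let $\pi_m$ be the share of group $0$ in source $m$, and let $\beta_z=\mu_z-\mu_0$. On $[0,1/\sigma]$, the characteristic functions satisfy
$$\varphi_m=\varphi_0\cdot\big(\pi_m+\Phi_m(\beta;\cdot)\big),\qquad|\varphi_0|\ge1/2 .$$
Let $\hat\beta$ minimize
$$\sum_{m\ge1}\big\|\hat\varphi_m-\hat\varphi_0\cdot(\pi_m+\Phi_m(u;\cdot))\big\|^2$$
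over $u\in[-2R,2R]^K$. Since $|\pi_m+\Phi_m|\le1$, replacing $\hat\varphi_0$ by $\varphi_0$ changes each residual by at most $\|\hat\varphi_0-\varphi_0\|$ in norm, uniformly in $u$. The triangle inequality then gives
$$\mathbb E\|\Phi(\hat\beta;\cdot)-\Phi(\beta;\cdot)\|^2\le C/B .$$
The rest of App. D yields $\mathbb E\|\hat\beta-\beta\|_2^2\le CB^{-1/r(P)}$. Finally, the sample mean $\hat\mu_0$ of source $0$ has risk $O(1/B)$, and we set $\hat\mu_z=\hat\mu_0+\hat\beta_z$. No constant depends on the noise law beyond $\sigma$. ∎

## Appendix F: Both Exponents Occur

**Proposition 8.** *For $K=4$ and $M=2$, each of $r(P)=3$ and $r(P)=4$ holds on a set of compositions of positive measure.*

*Proof.* By (1), a typical $P$ has $r(P)\in\{3,4\}$, and the value is $4$ exactly when there is a collision of order three. Consider matrices with
$$\ker P=\{(w_zA(t_z))_z: A\text{ affine}\},$$
where $t$ is near $(-3,-1,1,3)$ and the $w_z$ are nonzero with alternating signs. Such a plane contains no nonzero nonnegative vector. Its orthogonal complement therefore contains a positive vector, and so is spanned by two positive probability vectors. Every nearby matrix has a kernel of the same form, with nearby $(w,t)$.

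Write $x=u+v$ and $y=u-v$. This is a collision of order three exactly when, for affine functions $A\neq0$, $A_1$ and $A_2$,
$$v_z=w_zA(t_z),\qquad u_zv_z=w_zA_1(t_z),\qquad v_z(3u_z^2+v_z^2)=w_zA_2(t_z). \tag{13}$$
These equations imply $w_z^2A(t_z)^4=(AA_2-3A_1^2)(t_z)$. Four values are interpolated by a quadratic exactly when their third divided difference vanishes. So a collision requires
$$H(A):=\sum_z\frac{w_z^2A(t_z)^4}{\prod_{z'\ne z}(t_z-t_{z'})}=0 .$$

*Order three.* Take $t=(-3,-1,1,3)$ and $w=(\varepsilon,-1,\varepsilon,-1)$. Then
$$48H(A)=3A(-1)^4+A(3)^4-\varepsilon^2\big(A(-3)^4+3A(1)^4\big).$$
For small $\varepsilon>0$, this is positive for all $A\ne0$. The same holds for nearby $(w,t)$, so there is no collision of order three.

*Order four.* Take the same $t$ and $w=(1,-1,1,-1)$. For $A(s)=s-\alpha$ we have $H(A)=-4\alpha$, which has a simple root at zero. There the quadratic interpolating the values $w_z^2A(t_z)^4$ is $Q(s)=10s^2-9$.

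For nearby $(w,t)$, there is thus a root $\alpha$ near zero whose interpolating quadratic has $Q(\alpha)<0$. Let $A_1$ be the constant $\sqrt{-Q(\alpha)/3}$, and let $A_2=(Q+3A_1^2)/A$, which is affine. Then $v_z=w_zA(t_z)$ and $u_z=A_1/A(t_z)$ solve (13). ∎
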